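# Tight Excess Risk Bounds for SGD with Lookahead

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Lei (arXiv:2509.15776) bounded the excess risk of Lookahead with minibatch SGD on nonnegative, smooth and convex losses. We determine the worst-case excess risk of the same estimator up to universal constants, jointly in the two step sizes, the two loop lengths, the batch size, the sample size and the optimal risk. The answer shows that Lookahead has no worst-case advantage over SGD, and that its speedup in the batch size is successively linear, square-root, linear and absent. The lower bound for long runs comes from a noiseless quadratic problem on a lattice of subsets, which also refutes a conjecture of Zhang, Teng and Zhang on overtraining. For strongly convex losses, we determine the limiting excess risk and obtain a linear speedup for tail-averaged weights.

## 1 Introduction

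The Lookahead optimizer [1] runs $k$ steps of an inner optimizer on fast weights, and then moves slow weights a fraction $\alpha$ of the way to the result. It often improves test accuracy. Algorithmic stability suggests an explanation: a small $\alpha$ limits the influence of each training example [2].

Li and Lei [3] developed this explanation without a Lipschitz assumption. Their bounds improve when the optimal risk is small, and they give a linear speedup in the batch size for convex losses. These results are upper bounds. They leave open whether $\alpha$ helps once training time is accounted for, where the speedup ends, and whether the predicted deterioration in long runs actually occurs.

We answer these questions with matching upper and lower bounds. Our contributions are the following.

1. We characterize the worst-case excess risk for convex losses (Theorem 2). The five hyperparameters enter only through a training horizon and a noise coefficient. The upper bound sharpens Theorem 3 of [3] for short inner loops, and corrects it for very small $\alpha$.
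2. We construct noiseless quadratic problems on which Lookahead, SGD and gradient descent overfit at the rate allowed by optimistic stability bounds. To our knowledge, this is new even for gradient descent.
3. We determine the speedup in the batch size for convex losses (Corollary 4). For strongly convex losses, we characterize the limiting excess risk and address the question on linear speedup raised in [3] (Theorem 5 and Corollary 6).

Section 2 discusses earlier work, and Sections 3 and 4 fix the setting. Section 5 states the results, Section 6 proves them, and Section 7 concludes.

## 2 Related Work

**Stability and Generalization Analysis.** Stability bounds for SGD go back to Hardt et al. [4], and Lei and Ying [5] made them optimistic. For noiseless smooth convex problems, $T$ steps of size $\eta$ on $n$ examples give excess risk $O(1/(\eta T)+\eta T/n^2)$ [5, 6]. Zhang, Teng and Zhang [7] matched this for $\eta T=O(n)$, and proved the lower bound $\Omega(1/(\eta T)+\eta T/n)$ for noisy problems. They conjectured that the noiseless rate stays $O(1/n)$ for longer runs, with evidence from dimension one and from linear regression. Burla and Livni [8] proved polynomial overfitting bounds for projected gradient descent, but their losses are nonsmooth.

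**Lookahead Optimizer.** Benefits of Lookahead are known in quadratic models [1, 9]. For gradient norms under bounded variance, Wang et al. [10, Appendix D.5] obtained a noise term with the same shape as ours has for short inner loops. Khaled et al. [11] analyzed convex Local SGD with an outer step size and fresh samples. Their noise term does not decrease when that step size falls below one.

**Sources of the Constructions.** The piecewise quadratic in Lemma 12 comes from lower bounds for Local SGD [12, 13]. Lemma 11 uses an example that is likely to be missing from the sample, a device also used by Carmon and Hinder [14]. The flow estimate in Lemma 13 is an electrical network argument, in the spirit of learning graphs and the effective spectral gap lemma in quantum query complexity [15, 16].

## 3 Notations and Preliminaries

Let $S=(z_1,\dots,z_n)$ be an i.i.d. sample, and let $f(w;z)\ge0$ be a loss on $\mathbb R^d$. Write
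$$F_S(w)=\frac1n\sum_{i=1}^nf(w;z_i),\qquad F(w)=\mathbb E_zf(w;z).$$
We assume that $F$ has a minimizer $w^*$, and set $F^*=F(w^*)$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only.

**Definition 1.** The class $\mathcal P_\mu(L,D,\nu)$ consists of all choices of dimension, distribution, loss and initial point $w_0$ such that every $f(\cdot;z)$ is nonnegative, $L$-smooth and $\mu$-strongly convex, $\|w_0-w^*\|\le D$, and $F^*\le\nu$. The convex case is $\mu=0$.

We use three standard facts about such a function $f$ [17, 18].

- **(F1)** $\|\nabla f(w)\|^2\le2Lf(w)$. Consequently $f(u)\le2f(w)+L\|u-w\|^2$.
- **(F2)** $f(u)\ge f(w)+\langle\nabla f(w),u-w\rangle+\frac1{2L}\|\nabla f(u)-\nabla f(w)\|^2$.
- **(F3)** For $0<\eta\le1/L$, the map $w\mapsto w-\eta\nabla f(w)$ is $(1-\eta\mu)$-Lipschitz.

## 4 Algorithmic Stability

Let $S^{(i)}$ be $S$ with $z_i$ replaced by an independent copy $z_i'$.

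**Definition 2 ([5]).** An algorithm $A$ is $\ell_2$ on-average model $\Delta$-stable if $\frac1n\sum_i\mathbb E\|A(S)-A(S^{(i)})\|^2\le\Delta^2$.

The next lemma is Lemma 1(b) of [3] with its free parameter optimized.

**Lemma 1 ([5]).** *For nonnegative $L$-smooth losses, such an algorithm satisfies*
$$\mathbb E[F(A(S))-F_S(A(S))]\le\Delta\sqrt{2L\,\mathbb EF_S(A(S))}+L\Delta^2/2 .$$

### 4.1 Lookahead Optimizer

Fix $\alpha\in(0,1]$, a step size $0<\eta\le1/(2L)$, and positive integers $k,T,b$. Round $t$ computes
$$v_{0,t}=w_{t-1},\qquad v_{j+1,t}=v_{j,t}-\eta g_{j,t}\quad(0\le j<k),\qquad w_t=(1-\alpha)w_{t-1}+\alpha v_{k,t}.$$
Here $g_{j,t}$ averages the gradients at $v_{j,t}$ of $b$ examples drawn from $S$ uniformly with replacement. Minibatch SGD is the case $\alpha=k=1$.

As in [3], we set $R=kT$ and study the averaged fast weights. Our object is their worst-case excess risk:
$$\bar v=\frac1R\sum_{t=1}^T\sum_{j=0}^{k-1}v_{j,t},\qquad \mathcal E_\mu=\sup_{\mathcal P_\mu(L,D,\nu)}\big(\mathbb EF(\bar v)-F^*\big).$$

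## 5 Tight Generalization Analysis of Lookahead

Define the horizon $H$, the damping factor $\theta$ and the noise coefficient $\zeta$ by
$$H=\eta(k-1)+\alpha\eta k(T-1),\qquad \theta=\min\{1,\ \alpha+L\eta(k-1)\},\qquad \zeta=\frac{L\eta\theta}{b}.$$

### 5.1 Convex Case

Our main theorem is proved in Sections 6.1 and 6.2.

**Theorem 2 (Tight Excess Risk of Lookahead: Convex Case).** *Let $n\ge4$ and $LH\ge64$. For all $D,\nu\ge0$,*
$$\mathcal E_0\asymp\frac{D^2}{H}+\zeta\nu+\frac{LH}{n}\,\nu+\min\Big\{1,\frac{LH}{n^2}\Big\}\,L\,(D^2+H\nu).\tag{5.1}$$

The four terms measure incomplete optimization, minibatch noise, estimation error and overfitting. The condition $LH\ge64$ excludes only runs with $\mathcal E_0\gtrsim LD^2$; see (6.7).

**Remark 1 (Comparison with Li and Lei).** The minibatch noise term in [3, Theorem 3] is $L\eta F^*/b$. It can be multiplied by $\theta$, and by nothing of smaller order. In particular, $\alpha$ does not reduce it once $L\eta(k-1)\ge1$.

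That theorem also uses the horizon $\alpha\eta R$, because its proof applies the stability bound for slow weights to $\bar v$. However, steps in the current inner loop are not damped by $\alpha$. This is harmless when $\alpha T\gtrsim1$, which covers [3, Corollary 4], but not in general. Take $L=D=b=T=1$, $\nu=0$, $\eta=1/4$, $k=n^2$ and $\alpha=n^{-3/2}$. Their bound with $\gamma=\sqrt n$ is $O(n^{-1/2})$, whereas (5.1) is of order one.

**Remark 2 (Comparison with Existing Lower Bounds).** For $\nu=0$ and $L=D=1$, (5.1) becomes
$$\mathcal E_0\asymp1/H+\min\{1,H/n^2\}.$$
The risk falls to order $1/n$ at $H\asymp n$ and returns to order one at $H\asymp n^2$. This refutes the conjecture of [7]. The proof applies unchanged to full-batch gradient descent. It does not conflict with the linear regression result in [7], since our quadratic losses have high rank.

**Remark 3 (Adaptivity).** The conclusion of [3] suggests that Lookahead attains its rate without knowledge of $F^*$. No fixed choice of $(\alpha,\eta,k,T,b)$ does so. For $L=D=1$, the values of $\mathcal E_0$ at $\nu=0$ and $\nu=1$ have product $\gtrsim(1/H)(H/n)=1/n$. Hence one of the tuned rates $1/n$ and $1/\sqrt n$ is missed by a factor $\gtrsim n^{1/4}$.

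The next two corollaries are proved in Section 6.3.

**Corollary 3 (Reduction to SGD).** *Under the assumptions of Theorem 2, SGD with batch size $b$, step size $\theta\eta$ and $\lceil H/(\theta\eta)\rceil+1\lesssim R$ steps has the same worst-case excess risk as Lookahead, up to constants.*

**Corollary 4 (Speedup in the Batch Size).** *Let $b_*=\sqrt{n\nu/(LD^2)}\in[1,n]$ and $\epsilon=\sqrt{LD^2\nu/n}$. Fix $\alpha$, $b$ and $2\le k\le n/b_*$, and set*
$$R_*=\begin{cases}n/b,& b\le\alpha^2b_*/k,\\[2pt] (n/\alpha)\sqrt{k/(bb_*)},&\alpha^2b_*/k\le b\le b_*/k,\\[2pt] n/(\alpha b),& b_*/k\le b\le b_*,\\[2pt] n/(\alpha b_*),& b\ge b_*.\end{cases}$$
*Consider the choices of $(\eta,T)$ that satisfy the assumptions of Theorem 2 and $\alpha T\ge1$. All have $\mathcal E_0\gtrsim\epsilon$, and one has $\mathcal E_0\lesssim\epsilon$ with $R\lesssim R_*$. Conversely, $\mathcal E_0\le C\epsilon$ implies $R\ge cR_*$, where $c>0$ depends only on $C$.*

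For constant $\alpha$, $L$ and $D$, the range $b\lesssim\sqrt{n\nu}$ in [3, Corollary 4] is therefore optimal. At $\nu=LD^2/n$ we have $b_*=1$, so the absence of a speedup at low noise is also unavoidable.

### 5.2 Strongly Convex Case

Let $\kappa=L/\mu$. Both results below are proved in Section 6.4.

**Theorem 5 (Tight Excess Risk of Lookahead: Strongly Convex Case).** *Let $n\ge4$, $\kappa\ge3$ and $\nu>0$. With the other parameters fixed, all sufficiently large $T$ satisfy*
$$\mathcal E_\mu\asymp\nu\Big(\zeta+\frac\kappa n+\min\Big\{\kappa,\frac{\kappa^2}{n^2}\Big\}\Big).$$
*The lower bound also holds with the slow weights $w_T$ in place of $\bar v$.*

Thus, without a Lipschitz assumption, long runs can guarantee the rate $L\nu/(n\mu)$ only when $\kappa\lesssim n$. For $\kappa\le n$ we obtain it with a linear speedup.

**Corollary 6 (Linear Speedup).** *Let $3\le\kappa\le n$, $\nu>0$, $b\le n/\kappa$ and $k\le2n/b$. Set*
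$$\eta=\frac b{2n\mu},\qquad\Lambda=\log\Big(e+\frac{n\mu D^2}{\kappa\nu}\Big),\qquad T=\Big\lceil\frac{8\Lambda}{\alpha\eta\mu k}\Big\rceil.$$
*The average of the fast weights over rounds $T+1,\dots,2T$ has expected excess risk $\lesssim L\nu/(n\mu)$. The number of steps is $2kT\lesssim n\Lambda/(\alpha b)$.*

## 6 Proof of Results in Section 5

Both directions use one scalar recursion. For $\lambda\in[0,L]$, put
$$q=1-\eta\lambda,\qquad\rho=1-\alpha+\alpha q^k,\qquad p_{j,t}=q^j\rho^{t-1}.$$
Let $\bar p$ be the average of $p_{j,t}$ over $0\le j<k$ and $1\le t\le T$. The label $\ell=(i,s)$ denotes the step from $v_{i,s}$ to $v_{i+1,s}$. Its weight at a target $(j,t)$ is
$$c_\ell=\begin{cases}\eta q^{j-1-i},&s=t,\ i<j,\\ \alpha\eta q^{k-1-i+j}\rho^{t-1-s},&s<t,\\0,&\text{otherwise.}\end{cases}$$
We display the argument $\lambda$ when needed.

**Lemma 7 (Scalar Recursion).**

*(a) Suppose $x_{j+1,t}\le qx_{j,t}+\eta a_{j,t}$ and $x_{0,t+1}\le(1-\alpha)x_{0,t}+\alpha x_{k,t}$. Then $x_{j,t}\le p_{j,t}x_{0,1}+\sum_\ell c_\ell a_\ell$. The same holds with all inequalities reversed.*

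*(b) We have $\lambda\sum_\ell c_\ell=1-p_{j,t}$. If $j<k$ and $t\le T$, then also $\sum_\ell c_\ell\le H$.*

*(c) We have $1-\lambda H\le\bar p\le\min\{1,2/(\lambda H)\}$.*

*(d) For $\lambda>0$, the sum of $c_{(i,s)}$ over the $R$ targets is $(1-p_{k-1-i,\,T+1-s})/\lambda$.*

*Proof.* Part (a) follows by induction, since all coefficients are nonnegative. For (b), apply (a) with equality to $x\equiv1$ and $a\equiv\lambda$. Also, $q,\rho\le1$ gives $\sum_\ell c_\ell\le\eta j+\alpha\eta k(t-1)$.

The lower bound in (c) follows from (b). For $\lambda>0$,
$$\bar p=\frac{1-q^k}{\eta k\lambda}\cdot\frac{1-\rho^T}{T(1-\rho)}=\frac{1-\rho^T}{\alpha\eta R\lambda}.$$
So $\lambda\bar p\le1/\max\{\eta k,\alpha\eta R\}\le2/H$.

In (d), round $s$ contributes $(1-q^{k-1-i})/\lambda$. The later rounds contribute $q^{k-1-i}(1-\rho^{T-s})/\lambda$. ∎

### 6.1 Proof of Theorem 2: Upper Bound

To cover the strongly convex case too, we discard $T_0$ rounds and average over the next $T$. Bars denote averages over these $R$ iterates. We assume $LH\ge2$ and work in one of two settings:

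- $\mu=T_0=0$, with $G=H$;
- $\mu H\ge1$, with $G=1/\mu$.

In both, $1/L\le G\le H$, and $\sum_\ell c_\ell(\mu)\le G$ at every averaged iterate. Define
$$M=\rho(\mu)^{T_0}D^2+2G\nu,\qquad y=LG/n,$$
$$r_{j,t}=\mathbb E\|v_{j,t}-w^*\|^2,\qquad\phi_{j,t}=\mathbb EF_S(v_{j,t}),\qquad\varepsilon_{j,t}=\mathbb EF(v_{j,t})-F^*.$$

By (F1), $\mathbb E\|g_{j,t}\|^2\le2L\phi_{j,t}$. Strong convexity, $\mathbb EF_S(w^*)=F^*$ and $\eta\le1/(2L)$ then give
$$r_{j+1,t}\le(1-\eta\mu)r_{j,t}+\eta(2\nu-\phi_{j,t}).\tag{6.1}$$
The squared norm is convex, so Lemma 7(a) applies with $\lambda=\mu$. At every averaged iterate, it and (F1) yield
$$r_{j,t}+\sum_\ell c_\ell\phi_\ell\le M,\qquad\phi_{j,t}+\nu\le3\nu+Lr_{j,t}\le3LM.\tag{6.2}$$

**Lemma 8 (Stability of the Fast Weights).** *Every averaged iterate is $\ell_2$ on-average model $\Delta$-stable, with $\Delta^2\lesssim M(\zeta+y)/n$.*

*Proof.* We adapt the mean and variance decomposition in [3]. By symmetry, it suffices to replace $z_1$. Let $v'_\ell$ be the run on $S^{(1)}$ with the same batch indices, and put $\delta_\ell=v_\ell-v'_\ell$. Let $N_\ell\sim\mathrm{Bin}(b,1/n)$ count index $1$ in batch $\ell$, and set
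$$C_\ell=\|\nabla f(v_\ell;z_1)-\nabla f(v'_\ell;z_1')-\mu\delta_\ell\|.$$
Apply (F3) to the batch loss with example $1$ replaced by $\frac\mu2\|\cdot\|^2$. This gives
$$\|\delta_{j+1,t}\|\le(1-\eta\mu)\|\delta_{j,t}\|+\eta N_{j,t}C_{j,t}/b.$$
Hence $\|\delta_{j,t}\|\le\sum_\ell c_\ell N_\ell C_\ell/b$.

Strong convexity gives $\mu\|v-w^*\|\le\|\nabla f(v;z)\|+\|\nabla f(w^*;z)\|$. The pairs $(v_\ell,z_1)$ and $(v_\ell',z_1')$ have the same law, so (F1) implies $\mathbb EC_\ell^2\lesssim L(\phi_\ell+\nu)$.

The variables $(N_\ell/b-1/n)C_\ell$ are martingale differences, and $\operatorname{Var}(N_\ell/b)\le1/(nb)$. Applying Cauchy–Schwarz to the remaining sum, we obtain
$$\mathbb E\|\delta_{j,t}\|^2\lesssim\frac L{nb}\sum_\ell c_\ell^2(\phi_\ell+\nu)+\frac{LG}{n^2}\sum_\ell c_\ell(\phi_\ell+\nu).$$
By (6.2), the second sum is at most $2M$ and the first is at most $2\eta M$. Earlier rounds have $c_\ell\le\alpha\eta$, and the current round has at most $k-1$ terms. So the first sum is also at most $2\alpha\eta M+3L\eta^2(k-1)M$. It is therefore at most $3\eta\theta M$. ∎

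Let $\xi_{j,t}=g_{j,t}-\nabla F_S(v_{j,t})$, so that $\mathbb E\|\xi_{j,t}\|^2\le2L\phi_{j,t}/b$. The next lemma shows that a short inner loop retains most of its noise, which the slow step can then damp.

**Lemma 9 (Displacement of an Inner Loop).** *In every round,*
$$\mathbb E\|v_{k,t}-v_{0,t}\|^2\ge\eta^2\big(1-2L\eta(k-1)\big)_+\sum_{j<k}\mathbb E\|\xi_{j,t}\|^2.$$

*Proof.* Omit $t$. Expand $v_k-v_0=-\eta\sum_j(\xi_j+\nabla F_S(v_j))$ and drop a square to get
$$\eta^{-2}\,\mathbb E\|v_k-v_0\|^2\ge\sum_j\mathbb E\|\xi_j\|^2+2\sum_{i<j<k}\mathbb E\langle\xi_i,\nabla F_S(v_j)\rangle.$$
Redraw batch $i$ independently, keep the other batches, and mark the new run with tildes. By (F3), $\|v_j-\tilde v_j\|\le\eta\|\xi_i-\tilde\xi_i\|$. Since $\mathbb E\langle\xi_i,\nabla F_S(\tilde v_j)\rangle=0$, exchangeability gives
$$\mathbb E\langle\xi_i,\nabla F_S(v_j)\rangle=\tfrac12\mathbb E\langle\xi_i-\tilde\xi_i,\nabla F_S(v_j)-\nabla F_S(\tilde v_j)\rangle\ge-L\eta\,\mathbb E\|\xi_i\|^2.$$
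Each $i$ occurs in at most $k-1$ pairs. ∎

**Lemma 10 (Average Excess Risk).** *Let $r_*=r_{0,T_0+1}$. Then $\bar\varepsilon\le LM/2$ and*
$$\bar\varepsilon\lesssim\frac{r_*}H+\frac MG(\zeta+y+y^2).$$

*Proof.* The first claim follows from smoothness and (6.2). We prove the second in three steps.

*Step 1: averaging.* Suppose nonnegative arrays $x$ and $a$ satisfy
$$r_{0,t+1}+\alpha\eta\sum_jx_{j,t}\le r_{0,t}+\alpha\eta\sum_ja_{j,t},\tag{6.3}$$
and, if $\theta=1$, also
$$\eta\sum_jx_{j,t}\le r_{0,t}+\eta\sum_ja_{j,t}.\tag{6.4}$$
We claim that $\bar x\le2r_*/H+2\bar a$. If $\alpha\eta R\ge H/2$, sum (6.3). Otherwise $\eta(k-1)\ge H/2$, which implies $\theta=1$ and $\alpha T\le1$. Then (6.3) gives $r_{0,t}\le r_*+\eta k\bar a$, and averaging (6.4) proves the claim.

By (6.1), the claim applies to $x=\phi$ and $a=2\nu$. Hence $\bar\phi\le2M/H+4\nu\le4M/G$.

*Step 2: one round.* Since $\nabla F(w^*)=0$, we have $\mathbb E\|\nabla F_S(w^*)\|^2\le2L\nu/n$. Also,
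$$\eta^2\|\nabla F_S(v)\|^2\le\frac\eta L\|\nabla F_S(v)-\nabla F_S(w^*)\|^2+\frac\eta L\|\nabla F_S(w^*)\|^2.$$
Expanding the square and using (F2) with $u=w^*$, we get
$$r_{j+1,t}\le r_{j,t}-2\eta(\phi_{j,t}-F^*-\nu/n)+\eta^2\mathbb E\|\xi_{j,t}\|^2.\tag{6.5}$$
The slow update satisfies the identity
$$r_{0,t+1}=(1-\alpha)r_{0,t}+\alpha r_{k,t}-\alpha(1-\alpha)\mathbb E\|v_{k,t}-v_{0,t}\|^2.$$
Insert (6.5) and Lemma 9, and use $1-(1-\alpha)(1-2L\eta(k-1))_+\le2\theta$. This gives
$$r_{0,t+1}\le r_{0,t}-2\alpha\eta\sum_j\big(\phi_{j,t}-F^*-\nu/n-2\zeta\phi_{j,t}\big).$$

*Step 3: generalization.* By Lemma 1, (6.3) now holds with
$$x=2\varepsilon,\qquad a=2\big(\Delta\sqrt{2L\phi}+L\Delta^2/2+\nu/n+2\zeta\phi\big).$$
If $\theta=1$, summing (6.5) gives (6.4) for the same arrays. Lemma 8 gives $L\Delta^2\lesssim(M/G)\,y(\zeta+y)$. Using Jensen's inequality, $\bar\phi\le4M/G$, $\zeta\le1$ and $y\ge1/n$, we find $\bar a\lesssim(M/G)(\zeta+y+y^2)$. Step 1 finishes the proof. ∎

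*Proof of the upper bound in Theorem 2.* Take $\mu=T_0=0$, so that $r_*\le D^2$ and $M=D^2+2H\nu$. By convexity and Lemma 10,
$$\mathcal E_0\lesssim D^2/H+\zeta\nu+y\nu+y^2(D^2/H+\nu).$$
This is the required bound when $LH\le n^2$. Otherwise use $\mathcal E_0\le LM/2$. ∎

### 6.2 Proof of Theorem 2: Lower Bound

It suffices to give an example for each term of (5.1).

Suppose the losses are quadratic, and let $w_S$ minimize $F_S$. The gradient of $F_S$ is affine and each batch is drawn afresh, so
$$\mathbb E[\bar v\mid S]=w_S+\bar p(\nabla^2F_S)(w_0-w_S).\tag{6.6}$$
By Jensen's inequality, it is enough to bound the risk of this conditional mean from below.

For the first term, take $f(w;z)=\lambda w^2/2$ and $w_0=D$, with $\lambda=\min\{L,1/(2H)\}$. Lemma 7(c) gives $\bar v\ge D/2$. Therefore
$$\mathcal E_0\ge\tfrac18D^2\min\{L,1/(2H)\}.\tag{6.7}$$

**Lemma 11 (Estimation Error).** *If $\max\{\mu,64/H\}\le\lambda\le L$, then $\mathcal E_\mu\ge L\nu/(16n\lambda)$.*

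*Proof.* Put $u=(1-\frac1{2n})\lambda$ and $u'=\frac L{2n}$. Let the loss be $\frac\lambda2(w-\omega)^2$ with probability $1-\frac1{2n}$, and $\frac L2(w+u\omega/u')^2$ otherwise. Then $w^*=0$ and
$$F^*=\frac{u(u+u')\omega^2}{2u'}.$$
Choose $\omega\ge0$ so that $F^*=\nu$, and start at $w_0=0$.

With probability at least $1/2$, the second loss is absent from $S$. In that case $\bar v=(1-\bar p(\lambda))\omega\ge\omega/2$. The excess risk is then at least
$$\frac{(u+u')\omega^2}8=\frac{\nu u'}{4u}\ge\frac{L\nu}{8n\lambda}.\qquad∎$$

The next example does not depend on the hyperparameters.

**Lemma 12 (Minibatch Noise).** *If $n\ge4$, $\mu\le L/3$ and $LH\ge64$, then $\mathcal E_\mu\gtrsim\zeta\nu$.*

*Proof.* Let $z$ be a uniform sign, let $\sigma=\sqrt{2L\nu/3}$, and set
$$f(w;z)=\psi(w)-\sigma zw+\nu,\qquad\psi(w)=\begin{cases}Lw^2/6,&w\ge0,\\Lw^2/2,&w<0.\end{cases}$$
These losses are nonnegative, $L$-smooth and $(L/3)$-strongly convex. We have $F=\psi+\nu$, and we start at $w_0=w^*=0$.

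*Step 1: fluctuations move the mean.* Since $\psi'(w)=\frac{2L}3w-\frac L3|w|$,
$$\mathbb Ev_{j+1,t}=\Big(1-\frac{2L\eta}3\Big)\mathbb Ev_{j,t}+\frac{L\eta}3\mathbb E|v_{j,t}|.\tag{6.8}$$
Parts (a) and (d) of Lemma 7 give
$$\mathbb E\bar v=\frac1{2R}\sum_{j,t}\big(1-p_{k-1-j,\,T+1-t}(2L/3)\big)\,\mathbb E|v_{j,t}|.\tag{6.9}$$

*Step 2: a lower bound on the fluctuations.* Let $\bar z$ be the mean of $S$. With probability at least $1-2/n\ge1/2$, we have $\bar z^2\le1/2$. Condition on such a sample. The drawn signs $z_{\ell,1},\dots,z_{\ell,b}$, over all steps $\ell$, are then i.i.d. with variance at least $1/2$.

The map $w\mapsto w-\eta\psi'(w)$ has slope at least $1-\eta L>0$. By Lemma 7(a), raising one sign in batch $\ell$ raises $v_{j,t}$ by at least $2\sigma c_\ell(L)/b$. Hence $v_{j,t}-Y$ is nondecreasing in every sign, where
$$Y=\frac\sigma b\sum_\ell c_\ell(L)\sum_{m=1}^b(z_{\ell,m}-\bar z).$$
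Harris's inequality [19] states that two coordinatewise nondecreasing functions of independent signs have nonnegative covariance. Conditionally on $S$, it gives
$$\mathbb E|v_{j,t}|\ge\operatorname{Cov}(v_{j,t},\mathbf 1_{Y>0})\ge\operatorname{Cov}(Y,\mathbf 1_{Y>0})=\tfrac12\mathbb E|Y|.$$
Each centered sign is bounded by $2$ and has variance at least $1/2$, so $\mathbb EY^4\le8(\mathbb EY^2)^2$. Hölder's inequality yields $\mathbb E|Y|\ge(\mathbb EY^2/8)^{1/2}$. Removing the conditioning,
$$\mathbb E|v_{j,t}|\gtrsim\sigma\Big(\frac1b\sum_\ell c_\ell(L)^2\Big)^{1/2}.$$

*Step 3: the weights.* Take $\lambda=L$. Using $1-q^2\le2\eta L$ and $1-\rho^2\le2\alpha(1-q^k)$,
$$\begin{aligned}\sum_\ell c_\ell^2&=\eta^2\frac{1-q^{2j}}{1-q^2}+\alpha^2\eta^2q^{2j}\,\frac{1-q^{2k}}{1-q^2}\cdot\frac{1-\rho^{2(t-1)}}{1-\rho^2}\\&\ge\frac\eta{2L}\Big[1-q^{2j}+\frac\alpha2q^{2j}\big(1-\rho^{2(t-1)}\big)\Big]\ge\frac\eta{4L}\big[1-q^{2j}+\alpha(1-p_{j,t}^2)\big].\end{aligned}$$
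Moreover, $1-q^{k-1}\ge\frac12\min\{1,L\eta(k-1)\}$. Consequently,
$$\mathbb E|v_{j,t}|\gtrsim\sigma\sqrt{\frac{\eta\theta}{Lb}}\qquad\text{if }j\ge\frac{k-1}2\text{ and }p_{j,t}(L)\le\frac12.\tag{6.10}$$

At least half of the indices have $j\ge(k-1)/2$. By Lemma 7(c) and Markov's inequality, at most a fraction $4/(LH)$ have $p_{j,t}(L)>1/2$. Likewise, the factor $1-p$ in (6.9) is below $1/2$ for at most a fraction $6/(LH)$.

So at least a quarter of the indices satisfy (6.10) and have factor at least $1/2$. All other terms of (6.9) are nonnegative. Hence
$$\mathbb EF(\bar v)-F^*\ge\frac L6(\mathbb E\bar v)^2\gtrsim\frac{\sigma^2\eta\theta}b\asymp\zeta\nu.\qquad∎$$

We turn to overfitting. The coordinates in the next example are indexed by sets of at most $m$ examples. Training moves mass from the empty set to subsets of $S$, and reaches sets of size about $m$ in time of order $mn/L$. A fresh example charges a loss of order $Lm/n$ for that mass.

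**Lemma 13 (The Lattice Example).** *Let $n\ge4$ and $LK\ge2^{13}n$. There are a distribution, nonnegative $(L/2)$-smooth quadratic forms $h(\cdot;z)$ and a unit vector $e$ with the following property. Let $A_S$ be the Hessian of $\frac1n\sum_ih(\cdot;z_i)$. With probability at least $1/2$, there is a vector $u_S$ such that:*

*(i) $\|\chi(A_S)e-u_S\|\le1/16$ whenever $\chi(0)=1$ and $\lambda\chi(\lambda)^2\le2/K$ on $[0,L]$;*

*(ii) $\mathbb E_zh(x;z)\gtrsim L\min\{1,LK/n^2\}$ whenever $\|x-u_S\|\le1/8$.*

*Proof.* Let $m\ge2$ be the largest even integer not exceeding $\min\{n/2,\,LK/(2^{12}n)\}$. Then $m/n\asymp\min\{1,LK/n^2\}$. Define
$$W_0=1,\qquad W_l=\frac1{\sqrt{lm}}\quad(1\le l\le m),\qquad Z=\sum_{l=0}^mW_l\in[2,3],$$
$$\beta_l=\Big(W_l\Big/\binom nl\Big)^{1/2},\qquad\gamma_l=\beta_{l+1}/\beta_l\quad(l<m).$$
Then $\gamma_l^2=\frac{W_{l+1}}{W_l}\cdot\frac{l+1}{n-l}\le1$. For $l\ge1$ we have $\gamma_l^2=\frac{\sqrt{l(l+1)}}{n-l}\ge\frac ln$.

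Let $z$ be uniform on $[N]$, where $N=1600n^2$. Take an orthonormal basis $(e_I)$ indexed by the sets $I\subseteq[N]$ with $|I|\le m$, and put $e=e_\emptyset$. Define
$$d_{I,z}=e_{I\cup\{z\}}-\gamma_{|I|}e_I,\qquad h(x;z)=\frac L8\sum_{I\not\ni z,\ |I|<m}\langle d_{I,z},x\rangle^2.$$
For fixed $z$, the vectors $d_{I,z}$ have disjoint supports and squared norm at most $2$. So $h(\cdot;z)$ is $(L/2)$-smooth.

With probability at least $1/2$, the sample has $n$ distinct elements. On this event, regard $S$ as a set and put
$$U_l=\frac{\beta_l}{W_l}\sum_{I\subseteq S,\ |I|=l}e_I,\qquad u_S=\frac1Z\sum_{l=0}^mW_lU_l.$$
Note that $U_0=e$, and that the part of $u_S$ on sets of size $l$ has squared norm $W_l/Z^2$.

Let $z\in S$. If $I\subseteq S$, then $\langle d_{I,z},u_S\rangle=0$ by the choice of $\gamma_{|I|}$. If $I\not\subseteq S$, both relevant coordinates of $u_S$ vanish. Hence $A_Su_S=0$.

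*Proof of (i).* Let $E_l$ be the set of pairs $(I,z)$ with $I\subseteq S$, $|I|=l-1$ and $z\in S\setminus I$. Then
$$|E_l|=l\binom nl=(n-l+1)\binom n{l-1}.$$
Counting the occurrences of each basis vector gives
$$\sum_{(I,z)\in E_l}d_{I,z}=\beta_l|E_l|\,(U_l-U_{l-1}).$$
With $\pi_l=Z^{-1}\sum_{i\ge l}W_i\le1$, it follows that
$$u_S-e=\sum_{l=1}^m\pi_l(U_l-U_{l-1})=\sum_{l=1}^m\frac{\pi_l}{\beta_l|E_l|}\sum_{(I,z)\in E_l}d_{I,z}.$$
The squared coefficients in this expansion sum to at most
$$\sum_{l=1}^m\frac1{\beta_l^2|E_l|}=\sum_{l=1}^m\frac1{lW_l}=\sqrt m\sum_{l=1}^ml^{-1/2}\le2m.$$
By Cauchy–Schwarz, every $x$ satisfies
$$\langle u_S-e,x\rangle^2\le2m\sum_l\sum_{E_l}\langle d_{I,z},x\rangle^2\le\frac{8mn}L\langle x,A_Sx\rangle.$$
Substitute $x=\chi(A_S)x'$ and maximize over unit vectors $x'$. Since $\chi(A_S)u_S=u_S$,
$$\|u_S-\chi(A_S)e\|^2\le\frac{16mn}{LK}\le\frac1{256}.$$

*Proof of (ii).* The sizes $m/2\le l<m$ carry squared norm at least $1/18$ in $u_S$. They therefore carry norm at least $1/\sqrt{18}-1/8\ge1/10$ in $x$. Also $\|x\|\le Z^{-1/2}+1/8\le1$.

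Keep only these sizes in $h$, and use
$$\langle d_{I,z},x\rangle^2\ge\tfrac12\gamma_{|I|}^2x_I^2-x_{I\cup\{z\}}^2.$$
Each $I$ omits at least $N/2$ values of $z$, and each set arises as $I\cup\{z\}$ at most $m$ times. Thus
$$\mathbb E_zh(x;z)\ge\frac L8\Big(\frac14\cdot\frac m{2n}\cdot\frac1{100}-\frac mN\Big)\ge\frac{Lm}{12800\,n}.\qquad∎$$

**Lemma 14 (Overfitting).** *Let $n\ge4$ and $LH\ge64$.*

*(a) We have $\mathcal E_0\gtrsim LD^2\min\{1,LH/n^2\}$, even if $\nu=0$.*

*(b) If $\max\{\mu,64/H\}\le\lambda\le L$, then $\mathcal E_\mu\gtrsim\nu\min\{L/\lambda,\ L^2/(n\lambda)^2\}$, even if $D=0$.*

*Proof.* (a) If $LH<2^{13}n$, use (6.7). Otherwise apply Lemma 13 with $K=H$, and take $f=h$, $w^*=0$ and $w_0=De$. By (6.6), $\mathbb E[\bar v\mid S]=D\bar p(A_S)e$. Lemma 7(c) allows $\chi=\bar p$ in (i). Then (ii) and Jensen's inequality give the claim.

(b) If $L/\lambda<2^{13}n$, use Lemma 11. Otherwise apply Lemma 13 with $K=1/\lambda$, and set
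$$f(x;z)=h(x;z)+\frac\lambda2\|x-\omega e\|^2,\qquad\omega=\sqrt{2\nu/\lambda},\qquad w_0=w^*.$$
These losses are $L$-smooth and $\lambda$-strongly convex, and $F^*\le F(0)=\nu$. The empirical and population minimizers are
$$w_S=\omega\lambda(\lambda+A_S)^{-1}e,\qquad w^*=\omega\lambda(\lambda+\mathbb EA_S)^{-1}e.$$
Both have norm at most $\omega$.

Part (i) with $\chi(s)=\lambda/(\lambda+s)$ gives $\|w_S-\omega u_S\|\le\omega/16$. Since $\bar p\le1/32$ on $[\lambda,L]$, (6.6) gives $\|\mathbb E[\bar v\mid S]-w_S\|\le\omega/16$. Part (ii) now yields
$$\mathcal E_\mu+\nu\ge\mathbb EF(\bar v)\gtrsim L\omega^2\min\{1,L/(\lambda n^2)\}.$$
In this range Lemma 11 gives $\mathcal E_\mu\ge\nu$, so the left side is at most $2\mathcal E_\mu$. ∎

*Proof of the lower bound in Theorem 2.* Combine (6.7) with Lemmas 11, 12 and 14, taking $\lambda=64/H$. ∎

### 6.3 Proof of Corollaries 3 and 4

*Proof of Corollary 3.* This SGD run has noise coefficient $\zeta$ and horizon in $[H,H+\eta]$. Theorem 2 therefore gives the same order of excess risk.

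If $\theta=1$, then $H/\eta\le R$. If $\theta<1$, then $\eta(k-1)<1/L\le H/64$. Hence $H\le2\alpha\eta R\le2\theta\eta R$. In both cases the number of steps is $\lesssim R$. ∎

*Proof of Corollary 4.* Put $X=LHb_*/n$, $\beta=b/b_*$ and $g(x)=x\min\{1,\alpha+x(k-1)\}$. The first three terms of (5.1) sum to
$$\epsilon\big(1/X+g(L\eta)/\beta+X\big).$$
So $\mathcal E_0\gtrsim\epsilon$. When $X\asymp1$, the fourth term is $\lesssim\epsilon$, because $b_*\ge1$. The condition $\alpha T\ge1$ gives $\alpha\eta R-\eta\le H\le2\alpha\eta R$.

Let $x_*=n/(\alpha b_*R_*)$. In the four ranges, $x_*$ equals $\beta/\alpha$, $\sqrt{\beta/k}$, $\beta$ and $1$, and it never exceeds $1$. Substitution shows that $g(x_*)\asymp\beta$ in the first three ranges and $g(x_*)\le\beta$ in the last.

For sufficiency, take $L\eta=x_*/2$ and $T=\lceil65n/(\alpha L\eta kb_*)\rceil$. Since $k\le n/b_*$, we have $\alpha T\ge1$. Moreover $LH\ge64$, $X\asymp1$ and $R\lesssim R_*$.

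For necessity, let constants depend on $C$. The bound $\mathcal E_0\le C\epsilon$ forces $X\gtrsim1$ and $g(L\eta)\lesssim\beta$. As $g(x)/x$ is nondecreasing and $L\eta\le1$, this gives $L\eta\lesssim x_*$. Hence $R\ge H/(2\alpha\eta)\gtrsim R_*$. ∎

### 6.4 Proof of Theorem 5 and Corollary 6

*Proof of Theorem 5.* Choose $T_0$ with $\rho(\mu)^{T_0}D^2\le\nu/\mu$, so that $M\le3\nu/\mu$ and $y=\kappa/n$. Apply Lemma 10 to the last $T-T_0$ rounds. Their average excess risk is at most $3\kappa\nu/2$, and is also $\lesssim\nu(\zeta+y+y^2)+o(1)$ as $T\to\infty$.

By (6.1), the first $T_0$ rounds contribute at most $(T_0/T)L(D^2+2\nu/\mu)$. These estimates are uniform over the class, so convexity gives the upper bound.

Once $\mu H\ge64$, the lower bound follows from Lemmas 11, 12 and 14(b) with $\lambda=\mu$.

It remains to treat $w_T=v_{0,T+1}$. In Lemmas 11 and 14(b), replace $\bar p$ by $\rho^T$, which is eventually at most $1/32$ on $[\mu,L]$. In Lemma 12, (6.8) gives
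$$\mathbb Ew_T=\frac L3\sum_\ell c_\ell(2L/3)\,\mathbb E|v_\ell|.$$
The total weight $\sum_\ell c_\ell(2L/3)$ tends to $3/(2L)$. The weights increase within each round, so the indices $j\ge(k-1)/2$ carry at least half of it. The condition $p_{j,t}(L)\le1/2$ fails only in a fixed number of initial rounds, whose weight tends to zero. Thus (6.10) gives $\mathbb Ew_T\gtrsim\sigma\sqrt{\eta\theta/(Lb)}$ for large $T$, and the excess risk is $\gtrsim\zeta\nu$. ∎

*Proof of Corollary 6.* Here $y=\kappa/n\le1$, $L\eta/b=y/2$, $\eta\le1/(2L)$ and $\eta\mu k\le1$. Strong convexity and Young's inequality give
$$\phi_{j,t}-F^*\ge\frac\mu4r_{j,t}-\frac1\mu\mathbb E\|\nabla F_S(w^*)\|^2\ge\frac\mu4r_{j,t}-2y\nu.$$
In (6.5), use $\eta^2\mathbb E\|\xi_{j,t}\|^2\le\eta y(\phi_{j,t}-F^*)+\eta y\nu$. Since $1\le2-y\le2$ and $2/n\le y$,
$$r_{j+1,t}\le(1-\eta\mu/4)r_{j,t}+6\eta y\nu.$$

We have $\rho(\mu)\le\rho(\mu/4)\le1-\alpha\eta\mu k/8$. The choice of $T$ therefore gives $\rho(\mu/4)^TD^2\le y\nu/\mu$ and $\mu H\ge7$.

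Take $T_0=T$. Then $M\le3\nu/\mu$, and Lemma 7 with $\lambda=\mu/4$ gives $r_*\le25y\nu/\mu$. Since $\zeta\le y/2$, Lemma 10 yields $\bar\varepsilon\lesssim y\nu$, and convexity transfers this bound to the average. Finally, $2kT\le64n\Lambda/(\alpha b)$. ∎

## 7 Conclusion

For smooth convex losses, the worst-case excess risk of Lookahead is of the same order as that of SGD with step size $\theta\eta$ and horizon $H$. The bound of Li and Lei can be improved by the factor $\theta$ in its noise term, and its horizon must include the undamped inner loop. Its range of linear speedup is optimal, and the overfitting it allows between horizons $n/L$ and $n^2/L$ does occur, even for noiseless quadratic losses.

Several questions remain. Our results assume constant step sizes with $\eta\le1/(2L)$, and they do not exclude gains from Lookahead on particular problems. The lattice example has dimension $n^{\Theta(m)}$, and we do not know the smallest dimension in which its rate is attained. Our upper bounds concern averaged fast weights. Sharp upper bounds for $w_T$ would include the last-iterate problem for SGD as a special case [20].
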